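# Stochastic Bandits with Non-stationary Rewards: Optimal Defense Against Targeted Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how well a non-stationary bandit algorithm can be defended against a reward attacker who wants to promote an arm. We define the leverage of an algorithm as the largest number of additional target arm selections that one unit of attack cost can buy. For a fixed number $K\ge3$ of arms, horizon $T$ and $S\ge2$ abrupt changes, we prove that the smallest dynamic regret compatible with leverage $L$ is $\min\{T,\ \sqrt{ST}+T/L+S^{1/6}T^{5/6}/\sqrt L\}$, up to a factor $T^{o(1)}$. The last term comes from a new attack that applies to every algorithm. It is absent for stationary rewards and under a variation budget, for which we also find the optimal trade-off. In particular, every algorithm with regret of order $\sqrt T$ under two changes concedes about $T^{2/3}$ selections per unit of cost, compared with $T^{1/2}$ in the stationary case. Our matching defense needs no bound on the attack cost, and its leverage guarantee holds for every reward sequence and every adaptive attacker.**

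***Index Terms*—bandit, non-stationary reward, dynamic regret, targeted attack, certified defense**

## I. Introduction

Multi-armed bandit (MAB) algorithms decide which product to recommend or which advertisement to display. Their feedback comes from users, so a seller can try to gain exposure by falsifying it. Such reward attacks succeed at sublinear cost against stochastic bandit algorithms [2], [3] and adversarial bandit algorithms [4]. Yang, Liu and Lai [1] extended them to non-stationary rewards, for victims that restart in batches. They also proposed a defense, *RexpRb*, and bounded its dynamic regret when the attack budget is known.

In this literature, attack and defense are scored differently. An attack is scored by the number of target arm selections, while a defense is scored by its regret [1], [5]–[8]. A regret bound does not prevent promotion: when two products are almost equally good, moving all the traffic from one to the other causes little regret. Ma and Zhou [4] made this observation for adversarial bandits and left the defense against promotion as an open problem. We solve this problem for stochastic bandits with non-stationary rewards.

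We say that an algorithm has leverage $L$ if an attack of expected cost $C$ adds at most $LC$ expected selections of any target arm. A standard attack shows that regret $R$ forces leverage of order $T/R$. For stationary rewards and under a variation budget, we show that this is the only obstruction.

Abrupt changes create a second obstruction. To attain the optimal regret $\sqrt{ST}$ [10]–[13], an algorithm must quickly stop comparing its two leading arms when a third arm overtakes them. Normally the third arm is rarely pulled, so its rewards are cheap to manipulate. Through it, the attacker cheaply controls which evidence about the leading arms is collected. We prove that no algorithm avoids this effect, and we design a defense that reduces it to the unavoidable level.

Some of our ingredients are known. Differential privacy limits the effect of data poisoning [14], and our elimination subroutine is a variant of private successive elimination [15]. Random checks at several scales are used in [12], [13], and unbiased random termination is the Russian roulette method of Monte Carlo simulation [16]. Replicability [17] and allocation variability [18] measure the stability of bandit algorithms under sampling noise, without an attacker. To our knowledge, the optimal trade-off between dynamic regret and promotion has not been determined before.

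Our contributions are the following: 1) We give an attack on every algorithm that tracks abrupt changes, with no assumption on its structure; 2) We design defenses that bound the gain of every attacker in proportion to its cost; 3) We prove that the attack and defense bounds match.

Section II states the model. Sections III and IV present the attacks and the defenses. Section V combines them into the optimal trade-off, and Section VI lists what remains open. The proofs are in the Appendix.

## II. Problem Formulation

### A. Multi-armed bandit problem

There are $K$ arms, $\mathcal K=\{1,\dots,K\}$, and $T\ge\max\{K,3\}$ rounds. An environment is a family of independent rewards $X_t(a)\in[0,1]$ with means $\mu_t^a$. In round $t$, a possibly randomized policy $\pi$ pulls an arm $a_t$ and observes one reward. The *gap* of arm $a$ in round $t$ is $\max_b\mu_t^b-\mu_t^a$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(KT)$.

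### B. Non-stationary environment

We consider two classes of environments. The class $\mathcal V$ has a variation budget [9]:
$$\sum_{t<T}\max_a|\mu_{t+1}^a-\mu_t^a|\le V.$$
The class $\mathcal S$ allows the vector of means to change at most $S$ times. The policy may know $V$ or $S$.

### C. MAB algorithm performance metrics

The dynamic regret of $\pi$ on a class $\mathcal E$, without attack, is
$$R^\pi(\mathcal E)=\sup_{\mathcal E}\ \mathbb E\sum_{t=1}^T\Big(\max_a\mu_t^a-\mu_t^{a_t}\Big).$$

### D. Reward attack

As in [1], the attacker sees $a_t$ and $X_t(a_t)$, and replaces the reward by $\tilde X_t\in[0,1]$. The attack cost is $C_T=\sum_t|\tilde X_t-X_t(a_t)|$.

Let $N_t(a)$ and $\tilde N_t(a)$ count the pulls of $a$ in the first $t$ rounds, without and with the attack. For a target arm $a^\dagger$ and a deadline $t\le T$, the *gain* of the attack is
$$G=\mathbb E[\tilde N_t(a^\dagger)]-\mathbb E[N_t(a^\dagger)].$$
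A policy has *leverage at most $L$* on $\mathcal E$ if $G\le L\,\mathbb E[C_T]$ for every environment in $\mathcal E$, attacker, target and deadline. We study
$$R^*(\mathcal E,L)=\inf\{R^\pi(\mathcal E):\pi\text{ has leverage at most }L\text{ on }\mathcal E\}.$$

Our defenses satisfy a stronger property. A policy is *$L$-certified* if, for every fixed reward table in $[0,1]^{K\times T}$ and every attacker,
$$\sum_{t=1}^T d_{\rm TV}(\tilde a_t,a_t)\le L\,\mathbb E[C_T].\tag{1}$$
Here $d_{\rm TV}(\tilde a_t,a_t)$ is the total variation distance between the laws of the attacked and unattacked actions. The attacker may know the whole table and all past random choices of the policy.

Conditioning on the table shows that an $L$-certified policy has leverage at most $L$ on every class. Inequality (1) also covers targets that change over time. Finally, it implies that an attack adds at most $L\,\mathbb E[C_T]$ to the regret with original rewards.

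## III. Attack

In this section, the victim is an arbitrary policy. All our attacks are *memoryless*: $\tilde X_t$ depends only on $t$, $a_t$, $X_t(a_t)$ and a fresh coin.

### A. Attack Scenario I: Stationary Rewards

The attacker can hide the best arm by making it look like an arm that the victim seldom explores. This argument is standard [3], [7], [19], and we record what it gives for leverage.

**Theorem III.1.** *Let $K\ge2$, and let $\mathcal E$ contain all stationary environments. Then*
$$R^*(\mathcal E,L)\ge\tfrac18\min\{T,KT/L\}.$$

### B. Attack Scenario II: Abrupt Changes

Suppose arm 1 has Bernoulli rewards with mean $p$ close to $1/2$, arm 2 always pays $1/2$, and the other arms pay 0. We say that a window $W$ of rounds is *masked* if arm 3 instead pays 1 throughout $W$. In a masked environment, the attacker uses one of two manipulations.

**Algorithm 1** *Window attacks*

- *Hide.* In $W$, replace every observed reward of arm 3 by 0.
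- *Shift by $z$.* In $W$, if $z\ge0$, turn each observed 0 of arm 1 into 1 with probability $z/(1-p)$. If $z<0$, turn each observed 1 of arm 1 into 0 with probability $|z|/p$.

*Hide* is cheap because the victim then sees no reason to pull arm 3. *Shift* is cheap because a victim that sees the mask soon stops pulling arm 1. If neither manipulation had much effect, the victim would be insensitive to the mean of arm 1 in every window, even without a mask. It could then not learn whether arm 1 is better than arm 2. The next theorem makes this quantitative.

**Theorem III.2.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge3$, $S\ge2$ and $S\le R\le T/100$, and suppose $R^\pi(\mathcal S)\le R$. Then there are an environment in $\mathcal S$, a target, a deadline and an attack from Algorithm 1 for which*
$$G\ \ge\ \frac{c_0}{K\log^{3/2}T}\left(\frac{T^{4/3}}{S^{1/3}R}+\frac{S^{1/3}T^{5/3}}{R^2}\,\mathbb E[C_T]\right).$$

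For example, fix $K$, and take $S=2$ and $R=\tilde O(\sqrt T)$. The attack gains $\tilde\Omega(T^{5/6})$ selections in total and $\tilde\Omega(T^{2/3})$ selections per unit of cost. This applies to the algorithms of [10]–[13]. Theorem III.1 gives only $\tilde\Omega(T^{1/2})$ per unit of cost.

The proof also shows that adapting to an unknown variation budget has a price. For fixed $K\ge3$, a policy with regret $\tilde O(\sqrt T)$ for $V=0$ and $\tilde O(T^{2/3})$ for $V=2$ has leverage $\tilde\Omega(T^{11/18})$ on the latter class. By Theorem IV.2 below, either regret bound alone is compatible with leverage $\sqrt T$.

## IV. Defense

Throughout this section, $\ell$ is the smallest power of two that is at least $200\ln(KT)$. Every random choice is drawn at the moment it is used.

### A. Defense under a Variation Budget

Our basic subroutine eliminates arms using noisy scores.

**Algorithm 2** *NoisyElim$(H,\gamma)$*, for positive integers $H\le T$ and $\gamma$

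Start with all arms. In phase $i=1,2,\dots$:

1. Pull each remaining arm $n_i=\max\{\ell4^i,\gamma2^i\}$ times, in a fixed order.
2. Score each remaining arm by its average reward in this phase, plus independent uniform noise on $[-2^{-i},2^{-i}]$.
3. Remove the arms whose score is more than $5\cdot2^{-i}$ below the best score.

Stop after $H$ pulls and return the remaining arms.

**Lemma IV.1.** *Let $v$ be the total variation of the means during a run, and let $\kappa=26\sqrt{K\ell}$.*

*(a) From any state, changing the current reward by $c$ changes the joint law of the later pulls and the returned set by at most $c/\gamma$ in total variation distance.*

*(b) The expected dynamic regret is $O\big(\ell(\sqrt{K\ell H}+K\gamma+Hv)\big)$.*

*(c) If $v=0$ and $\gamma=1$, then with probability at least $1-T^{-3}$ the returned set contains every arm with gap at most $6/\sqrt H$ and no arm with gap above $\kappa/\sqrt H$.*

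Restarting this subroutine in batches, as in [9], handles a variation budget.

**Theorem IV.2.** *Let $0\le V\le T/K$ and $L>0$. Put $H=\min\{T,\lceil K^{1/3}(T/V)^{2/3}\rceil\}$, with $H=T$ if $V=0$. Restarting NoisyElim$(H,\lceil H/L\rceil)$ every $H$ rounds is $L$-certified, and*
$$R^\pi(\mathcal V)=\tilde O\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}+KT/L\big).$$

### B. Defense under Abrupt Changes

On $\mathcal S$, Theorem IV.2 gives regret no better than $S^{1/3}T^{2/3}$. To do better, we estimate the gaps at several accuracies at once. Coarse estimates react quickly and tell the finer ones which arms to sample. The difficulty is that a cheap change to a coarse estimate can then disturb a fine estimate that stays in use for a long time. Our algorithm, *RouletteElim*, limits this propagation.

*Parameters.* Let $\rho=2^{\lceil\sqrt{\log_2T}\rceil}\ge4$. Choose integers $J\ge1$ and $0\le I\le J/3$ with $\rho^J\le\sqrt T$, and put
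$$\lambda=\rho^{-J},\qquad \alpha=\rho^I,\qquad \tau=\frac1{\lambda^2\alpha^3}.$$
Up to lower-order factors, $\lambda$ will be the regret per round, $\tau$ the regret per change, and $\alpha/\lambda$ the leverage. Note that $\lambda\alpha^3\le1$ and $\alpha^2\le1/\lambda\le\tau$.

Let $\Delta_k=\rho^{-k}$ for $0\le k\le J$. For each *layer* $k=1,\dots,J$, define
$$h_k=\frac{\ell^3}{\lambda\Delta_k},\qquad \bar\omega_k=\max\Big\{\alpha,\frac{\Delta_k}\lambda\Big\},\qquad q_k=\frac1{(\lambda\bar\omega_k)^2}.$$
Then $q_k\le\Delta_k^{-2}\le h_k$. Layer $k$ is *fine* if $\Delta_k<\lambda\alpha$. In that case $\bar\omega_k=\alpha$ and $q_k=\alpha\tau$.

*Schedule.* Each layer has one *stream* for each pair of arms $a<b$. The stream estimates $\mu^a-\mu^b$.

Let $\mathcal H=\{1,4,16,\dots,\alpha^2\}$. Group the rounds into *steps* of $M=J\binom K2(2+|\mathcal H|)\le K^2\ell^2$ rounds. In every step, each stream owns two *duel* rounds, and one *audit* round for each $H\in\mathcal H$.

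Layer $k$ divides the steps into consecutive *blocks* of $h_k$ steps, and each block into *chunks* of $q_k$ steps. A fine layer also divides each chunk into $\alpha$ *epochs* of $\tau$ steps. For each $H\in\mathcal H$, it divides each epoch into *slots* of $H$ steps. All these lengths are powers of two.

*Reports.* Each chunk $Q$ returns a value $Z_Q$, computed by Algorithm 3 below. At the end of a block, the stream reports
$$\hat d_k^{ab}=\frac1{h_k}\sum_{Q\text{ in the block}}Z_Q+\Delta_k(U+U'),\tag{2}$$
where $U,U'$ are independent and uniform on $[-\frac12,\frac12]$. This report is in force during the next block. Reports are 0 during the first block, $\hat d_k^{ba}=-\hat d_k^{ab}$, and $\hat d_k^{aa}=0$.

*Leader.* The reports in force at a step define nested sets of arms. Start with $\mathcal A_0=\mathcal B_0=\mathcal K$. For $b\in\mathcal A_{k-1}$, let $\hat\Gamma_k(b)=\max_{a\in\mathcal A_{k-1}}\hat d_k^{ab}$, and put
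$$\mathcal A_k=\{b\in\mathcal A_{k-1}:\hat\Gamma_k(b)\le4\Delta_k\},\qquad \mathcal B_k=\{b\in\mathcal A_{k-1}:\hat\Gamma_k(b)\le8\Delta_k\}.$$
The *leader* is the smallest arm in the last nonempty $\mathcal A_k$. Whenever a stream does not use one of its rounds, the policy pulls the leader and discards the reward.

**Algorithm 3** *One chunk $Q$ of RouletteElim, in stream $(k,a,b)$*

1. Draw a uniform step $v$ from the preceding chunk. Let $j$ be the largest index below $k$ such that $a,b\in\mathcal B_j$ at step $v$. For the first chunk, take $j=0$.
2. Set the *weight* $\omega=\Delta_{j+1}/\lambda$, and draw $U_Q$ uniformly from $[0,1]$. If $\omega>\bar\omega_k$, cancel the chunk and return 0. Otherwise the chunk starts *alive* if $U_Q\le1/\omega$.
3. While alive, pull $a$ and $b$ in the duel rounds. Let $Y_Q$ be the total observed reward of $a$ minus that of $b$.
4. In every epoch in which the chunk is alive and $\omega<\alpha$, do the following.
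   - In each slot of each length $H\in\mathcal H$, with probability $\lambda\omega\sqrt H$, run an *audit*: NoisyElim$(H,1)$ on the slot's audit rounds.
   - When an audit ends and its returned set misses $a$ or $b$, raise an *alarm* with probability $1/(\lambda\tau\omega)$.
   - At the end of the epoch, if there was an alarm, stay alive with probability $\omega/(\omega+1)$ and increase $\omega$ by one.
5. If alive at the end, return $Z_Q=\omega\,\mathrm{clip}(Y_Q)$, where clip is the projection onto $[-\ell\sqrt{q_k},\ell\sqrt{q_k}]$. Otherwise return 0.

The design rests on three points: 1) Alarms quickly stop duels between arms that have become bad. The weight compensates for this, so an alarm does not change the mean of $Z_Q$. 2) Clipping limits the effect of a cancellation. 3) A chunk of larger weight runs more audits and trusts each one less. Its alarm rate is unchanged, but manipulating its alarms costs more.

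**Theorem IV.3.** *Let $\Lambda=(2K^2\ell^3)^{1+\sqrt{\log_2T}}$. RouletteElim is $(\Lambda\alpha/\lambda)$-certified, and for every $S$,*
$$R^\pi(\mathcal S)\le\rho\,(K\ell)^{O(1)}\big(\lambda T+(S+1)\tau\big).$$

For fixed $K$, both $\rho$ and $\Lambda$ are $T^{o(1)}$.

## V. Optimal Trade-off

Combining the attacks with the defenses gives our main result.

**Theorem V.1.** *(a) Fix $K\ge3$. Uniformly over $2\le S<T$ and $L>0$,*
$$R^*(\mathcal S,L)=T^{\pm o(1)}\min\left\{T,\ \sqrt{ST}+\frac TL+\frac{S^{1/6}T^{5/6}}{\sqrt L}\right\}.$$

*(b) Let $K\ge2$ and $L>0$, and let $V=0$ or $1/K\le V\le T/K$. Then*
$$R^*(\mathcal V,L)=\tilde\Theta\left(\min\left\{T,\ \sqrt{KT}+(KV)^{1/3}T^{2/3}+\frac{KT}L\right\}\right).$$

*The lower bounds use only memoryless attacks, and the upper bounds are attained by $L$-certified policies.*

Under abrupt changes, the trade-off changes form at regret $R=S^{1/3}T^{2/3}$. Above this level, the least leverage is $T/R$, and fixed restarts attain it. Below this level, it is $S^{1/3}T^{5/3}/R^2$. Table I lists the leverage that is unavoidable at the minimax regret.

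**TABLE I: Least leverage at the minimax regret (fixed $K\ge3$, up to $T^{o(1)}$)**

| Environment | Minimax regret $R$ | $T/R$ | Least leverage |
|---|---|---|---|
| Stationary | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| Variation $V\ge1/K$ | $V^{1/3}T^{2/3}$ | $(T/V)^{1/3}$ | $(T/V)^{1/3}$ |
| $S\ge2$ changes | $(ST)^{1/2}$ | $(T/S)^{1/2}$ | $(T/S)^{2/3}$ |

## VI. Conclusion

We have determined the optimal trade-off between dynamic regret and resistance to targeted reward attacks, for both standard models of non-stationarity. Reacting quickly to abrupt changes makes every algorithm polynomially easier to manipulate than the stationary trade-off predicts, and RouletteElim attains the resulting exponents.

Three questions remain. The factor $T^{o(1)}$ and the dependence on $K$ in Theorem V.1(a) are not sharp. Our second attack needs three arms, so the two-armed case is not settled. Finally, although the certificate (1) holds for arbitrary rewards, our regret bounds concern $\mathcal S$ and $\mathcal V$ and do not cover the fully adversarial model of [4].

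## Appendix

### A. Proof of Theorem III.1

Let $\pi$ have regret $R$ and leverage at most $L$. Suppose first that arm 1 always pays $1/2$ and the other arms pay 0. Then $\mathbb E[N_T(1)]\ge T-2R$, and some arm $b\ne1$ has $\mathbb E[N_T(b)]\le2R/(K-1)\le4R/K$.

Now let arm $b$ pay 1. Without attack, $\mathbb E[N_T(1)]\le2R$. Replacing every observed reward of $b$ by 0 reproduces the first environment. This attack gains at least $T-4R$ for target 1, at expected cost at most $4R/K$. Hence $T\le4R(1+L/K)$, which gives the claim. ∎

### B. Proof of Theorem III.2

Assume that every attack from Algorithm 1 satisfies $G\le G_0+L\,\mathbb E[C_T]$ in every environment of $\mathcal S$, for every target and deadline, where $G_0,L\ge0$. The gains of the $K$ arms sum to zero, so the gain of arm 1 satisfies
$$|G|\le K\big(G_0+L\,\mathbb E[C_T]\big).\tag{3}$$

*Reduce to one period.*

Take $m=\lfloor(S+1)/3\rfloor\ge S/4$ consecutive periods of $n=\lfloor T/m\rfloor\ge3$ rounds. Any leftover rounds keep the last means. Put $r_0=r_1=3R/m\ge1$ and $\epsilon=4r_0/n\le1/4$. For an integer $w\le n$, divide each period into at most $2n/w$ windows of length at most $w$.

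Use the environments of Section III-B with $p=\frac12+\theta$. Independently in each period, choose one of the following with equal probability:

1. $\theta$ is uniform on $\{-\epsilon,\epsilon\}$, and there is no mask.
2. $\theta$ is uniform on $[-\epsilon,\epsilon]$, and there is no mask.
3. $\theta$ is uniform on $[-\epsilon,\epsilon]$, and one uniformly chosen window is masked.

Every outcome has at most $3m-1\le S$ changes. This remains true if the mean of arm 1 is shifted on the masked window.

Some period has expected regret at most $R/m$. Fix this period. From now on, expectations also average over the other periods, which preserves (3). The regret in the fixed period is at most $r_0$ under each of the first two choices, and at most $r_1$ under the third.

Let $N$ count the pulls of arm 1 in the period, and let $N_W(a)$ count the pulls of $a$ in $W$. Write $\mathbb E_\theta$ for no mask and $\mathbb E_\theta^W$ for mask $W$. Let $g(\theta)=\mathbb E_\theta[N]$, and let $\langle\cdot\rangle$ denote the average over $\theta\in[-\epsilon,\epsilon]$.

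The first choice gives $\frac\epsilon2(n-g(\epsilon)+g(-\epsilon))\le r_0$, so $g(\epsilon)-g(-\epsilon)\ge n/2$. Arm 3 has gap at least $1/2$ without a mask, and arm 1 has gap at least $1/4$ inside a mask. Therefore
$$\langle g'\rangle\ge\frac{n^2}{16r_0},\qquad \Big\langle\sum_W\mathbb E_\theta N_W(3)\Big\rangle\le2r_0,\qquad \Big\langle\sum_W\mathbb E_\theta^WN_W(1)\Big\rangle\le\frac{8r_1n}w.\tag{4}$$

*Upper-bound the effect of one window.*

Fix $\theta$ and $W$. Put $D=\lceil4\log_2n\rceil$ and $\delta=1/(8\sqrt{wD})$, and let $|z|\le\delta$. Shifting the mean of arm 1 by $z$ on $W$ has likelihood ratio
$$\Psi_z=\prod_{t\in W}(1+z\xi_t),\qquad \xi_t=\frac{X_t(1)-p}{p(1-p)}.$$
The $\xi_t$ are independent and centered. Both their variance and the length of their range are at most $16/3$. Thus $\mathbb E[\Psi_z^2]\le e$, and Hoeffding's inequality gives
$$\mathbb P(\Psi_z>e)\le\mathbb P\Big(z\sum_{t\in W}\xi_t>1\Big)\le e^{-4D}.$$
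By Cauchy–Schwarz, every random variable $F\in[0,n]$ satisfies, with or without the mask,
$$\mathbb E[F\Psi_z]\le e\,\mathbb E[F]+1/n.\tag{5}$$

Let $f_W(z)=\mathbb E_\theta[N\Psi_z]$ and $f_W^*(z)=\mathbb E_\theta^W[N\Psi_z]$.

In the masked environment with shift $z$, *Hide* produces the unmasked environment with shift $z$. By the end of the period it gains $f_W(z)-f_W^*(z)$ for arm 1, at expected cost $\mathbb E_\theta[N_W(3)\Psi_z]$.

In the masked environment with shift 0, *Shift by $z$* gains $f_W^*(z)-f_W^*(0)$, at expected cost $|z|\,\mathbb E_\theta^W[N_W(1)\Psi_z]$.

By (3) and (5), we have $|f_W(z)-f_W^*(0)|\le\eta_W$ for all $|z|\le\delta$, where
$$\eta_W=2KG_0+KL\big(e\,\mathbb E_\theta N_W(3)+e\delta\,\mathbb E_\theta^WN_W(1)+2/n\big).$$

The function $f_W$ is a polynomial. Products of the $\xi_t$ over distinct sets are orthogonal, so by Cauchy–Schwarz its coefficient of $z^i$ is at most $n(16w/3)^{i/2}\le n(4\delta)^{-i}$ in absolute value. Truncation at degree $D$ therefore changes it by at most $n4^{-D}$ on $[-\delta,\delta]$.

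Bernstein's inequality for polynomials states that $|P'(0)|\le(D/\delta)\max_{[-\delta,\delta]}|P|$ when $\deg P\le D$. Applying it to the truncation of $f_W-f_W^*(0)$ gives
$$|f_W'(0)|\le\frac D\delta\big(\eta_W+n4^{-D}\big).$$

*Sum over the windows.*

By the chain rule, $g'(\theta)=\sum_Wf_W'(0)$. The truncation terms total at most $8D^{3/2}n^{5/2}4^{-D}\le1$, while $n^2/(16r_0)\ge n\ge3$. Averaging over $\theta$ and using (4) and $r_0\ge1$, we obtain an absolute constant $c_1$ such that
$$\frac{n^2}{r_0}\le c_1KD^{3/2}\left(\frac{G_0n}{\sqrt w}+Lr_0\sqrt w+\frac{Lr_1n}w\right).\tag{6}$$

Take $w=\lceil n^{2/3}\rceil$. For a small enough absolute constant $c_2>0$, inequality (6) fails when
$$G_0=\frac{c_2n^{4/3}}{KD^{3/2}r_0},\qquad L=\frac{c_2n^{5/3}}{KD^{3/2}r_0^2}.$$
So some attack has $G>G_0+L\,\mathbb E[C_T]$ for these values. Substituting $n=\Theta(T/S)$ and $r_0=\Theta(R/S)$ proves the theorem. ∎

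For the claim about unknown variation, use one period with $n=T$. The first two choices are stationary, and all environments used have variation at most 2. So (6) holds with $G_0=0$, $r_0=\tilde\Theta(T^{1/2})$ and $r_1=\tilde\Theta(T^{2/3})$. Taking $w=\lceil T^{7/9}\rceil$ gives $L=\tilde\Omega(T^{11/18})$.

### C. Proof of Lemma IV.1 and Theorem IV.2

*Part (a).* A reward in phase $i$ is used only through one score. Changing it by $c$ translates that score by $c/n_i$. The noise is fresh and uniform on an interval of length $2^{1-i}$, so the distance is at most $c2^{i-1}/n_i\le c/\gamma$.

*Part (b).* There are at most $\ell$ phases. Let $\mu^a$ be the mean of arm $a$ at the start of the run. By Hoeffding's inequality and a union bound, with probability at least $1-T^{-3}$ every score in every phase $i$ is within $2\cdot2^{-i}+v$ of the corresponding $\mu^a$. We work on this event.

An arm that survives phase $i$ has $\mu^a$ within $9\cdot2^{-i}+2v$ of the best value entering the phase. If the best entering arm is removed, the top-scoring arm survives, and its value is smaller by at most $2v$. Thus each arm pulled in phase $i$ has current gap at most $18\cdot2^{-i}+2iv$.

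Phase $i$ has at most $\min\{H,Kn_i\}$ pulls, and $2^{-i}\min\{H,Kn_i\}\le\sqrt{K\ell H}+K\gamma$. Summing over the phases proves (b).

*Part (c).* Here $n_i=\ell4^i$, and we use the same event. An arm removed in phase $i$ has gap above $2^{-i}$. That phase was completed, so $2^{-i}\ge\sqrt{\ell/H}\ge6/\sqrt H$.

If $i$ is the first unfinished phase, then $H\le2K\ell4^i$. Every returned arm therefore has gap at most $18\cdot2^{-i}\le\kappa/\sqrt H$. ∎

The next lemma reduces certification to a single altered reward.

**Lemma A.1.** *Suppose the following holds for every table, round $s$ and state just after $a_s$ is chosen. If two continuations receive rewards differing by $c$ in round $s$, and unaltered rewards afterwards, then $\sum_{t>s}d_{\rm TV}(a_t,a_t')\le Lc$. Then the policy is $L$-certified.*

*Proof.* Let run $s$ apply the attack in rounds $1,\dots,s$ only. Runs $s-1$ and $s$ agree with the fully attacked run until the reward of round $s$ is delivered. Condition on this common past and on $\tilde X_s$. By the hypothesis and the convexity of total variation distance, the summed distance between the two runs is at most $L\,\mathbb E|\tilde X_s-X_s(a_s)|$. Sum over $s$ and use the triangle inequality. ∎

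*Proof of Theorem IV.2.* An altered reward affects only its own batch. By Lemma IV.1(a), the summed distance is at most $Hc/\gamma\le Lc$, so Lemma A.1 applies.

There are at most $2T/H$ batches, their variations sum to at most $V$, and $H\ge K$. Lemma IV.1(b) gives regret $\tilde O(T\sqrt{K/H}+KT/L+HV)$. Substituting $H$ finishes the proof. ∎

### D. Proof of Theorem IV.3: Certification

*Describe the law of a chunk.*

Fix the reward table. In an epoch in which audits are enabled, a slot of length $H$ raises an alarm with probability
$$\lambda\omega\sqrt H\cdot\frac1{\lambda\tau\omega}\cdot p_{\rm miss}=\frac{\sqrt H}\tau\,p_{\rm miss}.\tag{7}$$
Here $p_{\rm miss}$ is the probability that NoisyElim misses $a$ or $b$ on that slot's rewards. The expression (7) does not depend on $\omega$.

We may therefore attach independent alarm indicators $\chi_1,\chi_2,\dots$ to all epochs, whether or not audits are enabled in them. Their laws depend only on the table. Consider an uncancelled chunk with initial weight $\omega_0$, and define
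$$\omega_e=\min\{\bar\omega_k,\ \omega_0+\chi_1+\dots+\chi_e\}.\tag{8}$$
Given the indicators, the chunk is alive after $e$ epochs with probability $1/\omega_e$, and its weight is then $\omega_e$. Write $\omega_*$ for the final value of (8). In a layer that is not fine, an uncancelled chunk has $\omega_*=\omega_0=\bar\omega_k$.

*Compare reports through smooth functions.*

Let $\mathcal F$ be the class of 1-Lipschitz functions with 2-Lipschitz derivative. For two laws of a chunk value, define
$$\zeta_Q=\sup_{\phi\in\mathcal F}\left|\mathbb E\,\phi\Big(\frac{Z_Q}{h_k\Delta_k}\Big)-\mathbb E\,\phi\Big(\frac{Z_Q'}{h_k\Delta_k}\Big)\right|.$$
For every measurable $f:\mathbb R\to[0,1]$, the function $x\mapsto\mathbb Ef(x+U+U')$ belongs to $\mathcal F$. Also, $\mathcal F$ is closed under translation. So if the chunk values are independent, replacing them one at a time (Lindeberg's argument) bounds the total variation distance between the two reports (2) by $\sum_Q\zeta_Q$.

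Let $y=\mathrm{clip}(Y_Q)/(h_k\Delta_k)$, computed as if all duels were played. For a fixed table this is a constant, and $|y|\le1/\bar\omega_k$. For $\phi\in\mathcal F$, define
$$\psi(\omega,y)=\frac{\phi(\omega y)-\phi(0)}\omega=y\int_0^1\phi'(\omega yx)\,dx.$$
Then $|\psi|\le|y|$, and $\psi$ is 1-Lipschitz in $y$ and $y^2$-Lipschitz in $\omega$. By (8),
$$\mathbb E\,\phi\Big(\frac{Z_Q}{h_k\Delta_k}\Big)-\phi(0)=\begin{cases}\mathbb E\,\psi(\omega_*,y)&\text{for a new uncancelled chunk,}\\ \omega\,\mathbb E\,\psi(\omega_*,y)&\text{given that it is now alive with weight }\omega.\end{cases}\tag{9}$$

Now consider the two continuations in Lemma A.1. We may assume that the altered reward is used by a duel or an audit, since otherwise it is discarded. Put $D_k=\min\{\alpha,\Delta_k/\lambda\}\ge1$, so that $D_k\bar\omega_k=\alpha\Delta_k/\lambda$.

*Upper-bound the direct effect.*

Let $Q$ be the chunk that uses the altered reward, $k$ its layer, and $\omega$ its current weight.

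If the round is a duel, $y$ changes by at most $c/(h_k\Delta_k)$ and the law of $\omega_*$ is unchanged. By (9), $\zeta_Q\le\bar\omega_kc/(h_k\Delta_k)$.

If the round is an audit, the layer is fine. By Lemma IV.1(a), the probability of an alarm in the current epoch changes by at most $c/(\lambda\tau\omega)$. One alarm indicator changes $\omega_*$ by at most one. By (9),
$$\zeta_Q\le\omega\cdot\frac c{\lambda\tau\omega}\cdot\frac1{\alpha^2}=\lambda\alpha c.$$
Since $D_kh_k=\ell^3/\lambda^2$ in a fine layer, both cases give
$$D_kh_k\zeta_Q\le\ell^3\alpha c/\lambda.\tag{10}$$
Every other chunk that has already started has the same law in both continuations, because it reads no further reports.

*Upper-bound the propagation between layers.*

Use the same sampled steps $v$ in both continuations. Streams own disjoint rounds, and layer $k$ reads only layers below $k$. Given all reports of those layers and the sampled steps of layer $k$, the chunk values of layer $k$ are independent. We can therefore couple the reports layer by layer, using a maximal coupling for each report.

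Let $E_k$ be the expected number of steps at which some report in force in layer $k$ differs between the continuations.

Consider a new chunk $Q$ of layer $k$. If its two initial weights agree, then $\zeta_Q=0$. Otherwise, let $i<k$ be the first layer whose reports differ at its sampled step. The nested sets $\mathcal B_0,\dots,\mathcal B_{i-1}$ agree there. So both indices $j$ in Algorithm 3 are at least $i-1$, and both initial weights are at most $\Delta_i/\lambda$. There are two cases.

- If $\Delta_i/\lambda\le\alpha$, then layer $k$ is fine and neither chunk is cancelled. With the same alarm indicators, the final weights differ by at most $\Delta_i/\lambda=D_i$. So (9) gives $\zeta_Q\le D_i/\alpha^2$.
- If $\Delta_i/\lambda>\alpha$, then $D_i=\alpha$, and $|\psi|\le|y|$ gives $\zeta_Q\le2/\bar\omega_k$.

In both cases $\zeta_Q\le2D_i/(\alpha\bar\omega_k)$.

In each stream of layer $k$, a given step can be sampled by only one chunk. This happens with probability $1/q_k$, independently of the lower layers. A differing report stays in force for $h_k$ steps, and
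$$\frac{D_kh_k}{q_k\alpha\bar\omega_k}=\ell^3.$$
Summing over the $\binom K2$ streams and adding (10), we obtain
$$D_kE_k\le\frac{\ell^3\alpha c}\lambda\,\mathbf 1[\text{the altered reward is in layer }k]+K^2\ell^3\sum_{i<k}D_iE_i.$$
It follows by induction that
$$\sum_kE_k\le\sum_kD_kE_k\le(2K^2\ell^3)^J\,\alpha c/\lambda.\tag{11}$$

*Pass from reports to actions.*

The action in a round is determined by the leader and by what the chunk owning that round does. After a chunk has obtained its initial weight, its own coins affect no report until it ends. So, outside the attacked chunk, $d_{\rm TV}(a_t,a_t')$ is at most the probability that the leaders differ plus the probability that the initial weights differ. Summed over rounds, each of these contributes at most $M\sum_kE_k$.

In the attacked chunk, an altered duel reward changes none of the chunk's own pulls. An altered audit reward changes the rest of that audit, at most $\alpha^2$ rounds, with probability at most $c$. It changes the epoch's alarm with probability at most $c/(\lambda\tau)$, which affects at most $M\alpha\tau$ rounds. Together these add at most $2M\alpha c/\lambda$.

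By (11), the total is at most $4M(2K^2\ell^3)^J\alpha c/\lambda\le\Lambda\alpha c/\lambda$, since $J\le\sqrt{\log_2T}$. Lemma A.1 completes the proof. ∎

### E. Proof of Theorem IV.3: Regret

Here there is no attack. We write $\lesssim$ for inequality up to a factor $\rho(K\ell)^{O(1)}$.

A *segment* is a maximal run of complete steps throughout which the means are constant. There are at most $S+1$ segments. At most $S+1$ steps lie outside them, and these cost at most $M(S+1)$. The *age* of a step is the number of earlier steps in its segment.

*Define a good event.*

Fix a stream $(k,a,b)$ and a block inside a segment, and let $d=\mu^a-\mu^b$. With $\omega=\Delta_k/\lambda$, define
$$\bar d=\frac\omega{h_k}\sum_Q\mathbf 1[U_Q\le1/\omega]\,\mathrm{clip}(Y_Q),$$
where $Y_Q$ is computed as if all duels were played. If every chunk of the block has initial weight $\omega$ and no alarm occurs, the report is within $\Delta_k$ of $\bar d$.

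Suppose $d\ge-12\Delta_k$, and put $d'=\min\{d,12\Delta_k\}$. The variable $Y'=Y_Q-q_k(d-d')$ satisfies
$$Y'\le Y_Q,\qquad |Y'|\le3q_k,\qquad |\mathbb EY'|=q_k|d'|\le12\sqrt{q_k}.$$
By Hoeffding's inequality, clipping changes $Y'$ with probability at most $e^{-\ell}$. Since clipping is monotone, $\mathbb E\bar d\ge d'-3e^{-\ell}\ge d'-\Delta_k/2$.

The summands of $\bar d$ are independent and bounded by $\Delta_k/\ell^2$. Their second moments sum to at most $\Delta_k^2/\ell$. By Bernstein's concentration inequality, with probability at least $1-e^{-\ell/10}$,
$$\bar d\ge\min\{d,12\Delta_k\}-\Delta_k.\tag{12}$$
The same argument applies with $a$ and $b$ exchanged.

Let $\mathcal G$ be the event that all these inequalities hold and that every audit run inside a segment satisfies Lemma IV.1(c). There are at most $T$ reports and $T$ audits, so $\mathbb P(\mathcal G^c)\le3T^{-2}$.

*Show that each layer recovers after a change.*

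Let $\sigma_0=0$ and $\sigma_k=3(h_1+\dots+h_k)\le4h_k$. Write $\mathcal K(x)$ for the set of arms with gap at most $x$. We claim that on $\mathcal G$, at every step of age at least $\sigma_k$,
$$\mathcal K(2\Delta_k)\subseteq\mathcal A_k\subseteq\mathcal K(6\Delta_k)\subseteq\mathcal B_k\subseteq\mathcal K(10\Delta_k).\tag{13}$$

This is trivial for $k=0$. Assume it for $k-1$, and take a step of age at least $\sigma_k$. The preceding block of layer $k$, and all steps sampled by its chunks, lie in the same segment and have age at least $\sigma_{k-1}$.

Any two arms now in $\mathcal A_{k-1}$ have gaps at most $6\Delta_{k-1}$. They therefore belonged to $\mathcal B_{k-1}$ at all the sampled steps, and their chunks had initial weight $\Delta_k/\lambda$.

If layer $k$ is fine, then $\Delta_{k-1}\le\lambda\alpha$, because $\Delta_k$ and $\lambda\alpha$ are powers of $\rho$. Also $\lambda\alpha\le1/\alpha\le1/\sqrt H$ for every $H\in\mathcal H$. So every audit returned both arms, and no alarm occurred.

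Thus (12) applies to the reports of all pairs in $\mathcal A_{k-1}$, with an extra error of at most $\Delta_k$. The set $\mathcal A_{k-1}$ contains an optimal arm. So an arm $b\in\mathcal A_{k-1}$ with gap $x$ satisfies
$$\hat\Gamma_k(b)\ge\min\{x,12\Delta_k\}-2\Delta_k,\qquad\text{and}\qquad \hat\Gamma_k(b)\le x+2\Delta_k\ \text{ if }x\le12\Delta_k.$$
Together with $\mathcal K(6\Delta_k)\subseteq\mathcal K(2\Delta_{k-1})\subseteq\mathcal A_{k-1}$, these bounds give all four inclusions in (13).

*Upper-bound the regret of the leader.*

For a step $v$ in a segment, let $\beta(v)=10\Delta_j$, where $j\le J$ is the largest index such that $v$ has age at least $\sigma_j$. On $\mathcal G$, the leader has gap at most $\beta(v)$. Moreover,
$$\sum_v\beta(v)\le10\lambda T+10(S+1)\sum_{j=1}^J\Delta_{j-1}\sigma_j\lesssim\lambda T+(S+1)\tau,\tag{14}$$
because $\Delta_{j-1}\sigma_j\le4\rho\ell^3/\lambda$ and $1/\lambda\le\tau$.

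*Upper-bound the regret of the audits.*

Fix a stream and a length $H$. By (8), the expected value of the weight times the indicator of being alive is at most one. So a given slot runs an audit with probability at most $\lambda\sqrt H$.

Inside a segment, an audit has expected regret $\lesssim\sqrt H$ by Lemma IV.1(b). There are at most $T/H$ such slots, so they contribute $\lesssim\lambda T$. There are $O(S+1)$ other slots, and each contributes at most $\lambda H^{3/2}\le\lambda\alpha^3\le1$.

*Upper-bound the regret of the duels away from changes.*

Fix a stream, and let $\Gamma$ be the larger gap of its two arms in the segment considered. Call a chunk *regular* if it and its predecessor lie in one segment.

For a regular chunk with sampled step $v$ and index $j$, (13) and the nesting of the sets $\mathcal B_i$ give $\Gamma\le10\Delta_j+\beta(v)$ on $\mathcal G$. Given $v$ and $j$, the chunk starts alive with probability at most $\min\{1,\rho\lambda/\Delta_j\}$. Its duels therefore have expected regret at most
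$$2q_k\big(10\rho\lambda+\mathbb E\beta(v)+\mathbb P(\mathcal G^c)\big).$$
The quantity $q_k\mathbb E\beta(v)$ is the sum of $\beta$ over the preceding chunk. By (14), the regular chunks contribute $\lesssim\lambda T+(S+1)\tau$.

*Upper-bound the regret of the duels near changes.*

Each segment meets at most three chunks of the stream that are not regular. It suffices to show that each such intersection has expected duel regret $\lesssim\tau$.

If the layer is not fine, the regret is at most $2q_k/\bar\omega_k=2/(\lambda^2\bar\omega_k^3)\le2\tau$. If the layer is fine and $\Gamma\le\kappa/\alpha$, it is at most $2\Gamma\alpha\tau\le2\kappa\tau$.

In the remaining case, let $H$ be the smallest member of $\mathcal H$ with $\kappa/\sqrt H<\Gamma$. Then $H>1$, so minimality gives $1/\sqrt H\ge\Gamma/(2\kappa)$. By Lemma IV.1(c), an audit of length $H$ in the segment misses one of the two arms with probability at least $1/2$.

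The rewards of different epochs are independent. By (7), each complete epoch in the intersection therefore independently has alarm indicator 1 with probability at least
$$1-e^{-1/(2\sqrt H)}\ge\frac1{4\sqrt H}\ge p_0,\qquad\text{where }p_0=\frac\Gamma{8\kappa}.$$
By (8), after $e$ such epochs the chunk is alive with probability at most
$$\frac1\alpha+\mathbb E\,\frac1{1+\mathrm{Bin}(e,p_0)}\le\frac1\alpha+\frac1{(e+1)p_0}.$$
Allowing for an initial partial epoch, the expected regret is at most
$$2\Gamma\tau\left[1+\sum_{e=0}^{\alpha-1}\Big(\frac1\alpha+\frac1{(e+1)p_0}\Big)\right]=O(\kappa\ell\tau).$$

Summing over the streams, audit lengths and rounds of a step costs a factor $(K\ell)^{O(1)}$. The event $\mathcal G^c$ adds $O(1)$. This proves the regret bound. ∎

### F. Proof of Theorem V.1

We use two published lower bounds for unattacked play.

- For horizon $n$, there is a prior on stationary Bernoulli environments under which every policy has expected regret $\Omega(\min\{n,\sqrt{Kn}\})$ [10, proof of Theorem 5.1]. Drawing from it independently in $S$ periods gives regret $\Omega(\sqrt{ST})$ on $\mathcal S$.
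- For $1/K\le V\le T/K$, every policy has regret $\Omega((KV)^{1/3}T^{2/3})$ on $\mathcal V$ [9, Theorem 1].

A policy that always pulls arm 1 is 0-certified and has regret at most $T$. Part (b) now follows from Theorems III.1 and IV.2.

*Lower-bound the regret in (a).*

Let $\pi$ have leverage at most $L$. The first two terms follow from the first bound above and Theorem III.1.

For the third, put $R=\max\{R^\pi(\mathcal S),S\}$, which is $O(R^\pi(\mathcal S))$. If $R>T/100$, there is nothing to prove. Otherwise, Theorem III.2 and $G\le L\,\mathbb E[C_T]$ imply
$$R^2\ge\frac{c_0S^{1/3}T^{5/3}}{LK\log^{3/2}T}.$$

*Upper-bound the regret in (a).*

Let $L'=L/\Lambda$ and
$$\lambda_0=\max\left\{\sqrt{S/T},\ \frac1{L'},\ \frac{(S/T)^{1/6}}{\sqrt{L'}}\right\}.$$
If $\lambda_0>1/\rho$, always pull arm 1. This has regret at most $\rho\lambda_0T$.

Otherwise, let $\lambda$ be the power of $\rho$ in $[\lambda_0,\rho\lambda_0)$. Let $\alpha$ be the largest power of $\rho$ not exceeding $\min\{L'\lambda,\lambda^{-1/3}\}$. These are valid parameters for RouletteElim, and $\Lambda\alpha/\lambda\le L$.

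Since $\lambda^6\ge S/(TL'^3)$ and $\lambda^2\ge S/T$,
$$S\tau\le\rho^3S\max\{\lambda^{-5}L'^{-3},\ \lambda^{-1}\}\le\rho^3\lambda T.$$
By Theorem IV.3, the policy is $L$-certified and has regret at most $T^{o(1)}\lambda_0T$. As $\Lambda=T^{o(1)}$, this is the claimed bound. ∎
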